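\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Solving Monge problem by approximate stationary points\\ of kernel penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito and Nakano replaced the constraint in Monge's problem by a maximum mean discrepancy penalty, and proved convergence for almost global minimizers of the resulting nonconvex functional. We show that global minimization is unnecessary. For every twice differentiable Mat\'ern kernel on $\R^d$, approximate second-order stationary points converge in measure to the optimal map as soon as their laws converge to the target. No bound on the objective and no relation between the tolerance and the penalty weight is required. The target may be any locally Lipschitz positive density on an open convex set, with finite second moment. The result extends to costs satisfying the weak Ma--Trudinger--Wang condition and to the empirical loss. We also prove that it is false for the Gaussian kernel in every dimension $d\ge2$.
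\end{abstract}

\section{INTRODUCTION}

This paper concerns the convergence of a penalty method for Monge's problem. Given Borel probability measures $\mu,\nu$ on $\R^d$ and a cost $c$, the problem asks for a Borel map $T$ with $\mu\circ T^{-1}=\nu$ for which
\[
 M(T):=\int c(x,T(x))\,d\mu(x)
\]
is smallest. For the quadratic cost and absolutely continuous $\mu$, a unique solution $T^*$ exists under a second moment condition \citep{Bre}. General costs are treated in \citet{V09}.

We first recall what is known about kernel penalties. Following the treatment of Schr\"odinger bridges by \citet{Nak}, \citet{SN} considered
\[
 M_\lambda(T):=M(T)+\lambda\gamma^2(\mu\circ T^{-1},\nu),
\]
where $\gamma$ is a maximum mean discrepancy (MMD) that metrizes weak convergence and $c(x,y)=|x-y|^2$. They proved that if $\lambda_n\to\infty$ and $M_{\lambda_n}(T_n)-\inf M_{\lambda_n}\to0$, then
\begin{equation}\label{eq:SN}
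 \sqrt{\lambda_n}\,\gamma(\mu\circ T_n^{-1},\nu)\to0,\qquad M_{\lambda_n}(T_n)\to M(T^*),
\end{equation}
and $T_n\to T^*$ in law. The first limit was extended to several marginals by \citet{NS}. \citet{XDZ} studied a symmetric penalty by $\Gamma$-convergence, and \citet{MNJ} used MMD penalties for transport plans.

These results concern global minimizers. However, $M_\lambda$ is not convex in $T$, and a descent method only delivers a map at which the first and second order conditions hold approximately. One can check that such a map fits the target, but every admissible map does so, however large its cost. \citet{DLV} avoid this difficulty by constraining the descent to gradients of convex functions. For the MMD without a transport cost, \citet{BV} exclude spurious local minima for the Coulomb kernel, and \citet{RSW} study critical points for energy kernels. \citet{CCCF} prove local convergence of the gradient flow for Sobolev kernels on the torus, with smooth positive densities. These three works deal with the law of $T$ and not with its optimality.

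Our main result, Theorem \ref{thm:main}, says that for Mat\'ern kernels \emph{an approximately stationary map that fits the target is close to $T^*$}. It imposes no regularity on the map or its law, and it allows the target density to degenerate at the boundary of its support or at infinity. It covers nonquadratic costs, and also the empirical loss of \citet{SN} (Corollary \ref{cor:emp}). We add an elementary result for general kernels, Theorem \ref{thm:soft}, which contains the theorem of Saito and Nakano and gives convergence in $L^2(\mu)$.

The proof draws on several known ideas. Testing stability by diffusing mass goes back to Earnshaw's theorem and is used by \citet{BV}. Lemma \ref{lem:samp} is a version for measures of the sampling inequalities of \citet{NWW}, with cubes of varying size as in \citet{KS}. The iteration in Proposition \ref{prop:int} is of De Giorgi type. The passage from local to global optimality for nonquadratic costs adapts the proof by \citet{KM} of the maximum principle of \citet{Loe}.

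Section \ref{sec:2} describes the method and proves its convergence. Section \ref{sec:3} shows by examples that the second order condition, the convexity of the support and the finite smoothness of the kernel cannot be dropped.

\section{PENALTY METHOD}\label{sec:2}

Throughout, $\mu$ is absolutely continuous, and $\mu$ and $\nu$ have finite second moments. The cost $c\in C^4(\R^d\times\R^d)$ is nonnegative, with bounded derivatives of orders two and three. All maps belong to $L^2(\mu)$, and $\pi_T$ denotes the law of $(x,T(x))$ under $\mu$.

\subsection{Hilbert space embeddings of probability measures}

Let $K$ be a bounded continuous positive definite kernel with reproducing kernel Hilbert space $\cH$. For a finite signed measure $\sigma$ put
\[
 \|\sigma\|_K:=\Big\|\int K(\cdot,y)\,d\sigma(y)\Big\|_{\cH},\qquad \gamma(\rho,\nu):=\|\rho-\nu\|_K .
\]
Then $|\int f\,d\sigma|\le\|f\|_{\cH}\|\sigma\|_K$, and $\gamma$ is continuous under weak convergence of probability measures; see \citet{Sri}.

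Write $\jb\xi=(1+|\xi|^2)^{1/2}$, and let $\|\cdot\|_t$ be the norm of $H^t(\R^d)$. The main theorem concerns the following kernels.
\begin{itemize}
\item[(A1)] $K(x,y)=k(x-y)$ and $\hat k=1/a$, where $a$ is smooth and even, and for some real $s>1+d/2$,
\[
 a(\xi)\ge C^{-1}\jb\xi^{2s},\qquad |\partial^\beta a(\xi)|\le C_\beta\jb\xi^{2s-|\beta|}\quad\text{for all }\beta .
\]
\end{itemize}
The Mat\'ern kernel of order $\alpha$ has $a(\xi)=C(b+|\xi|^2)^{\alpha+d/2}$ with $b>0$. Thus (A1) holds for all $\alpha>1$, which is exactly the range where this kernel is $C^2$. It also holds for a Gaussian kernel plus any positive multiple of such a kernel.

Under (A1), $\cH=H^s$ and $\|f\|_{\cH}=\|\Lambda f\|_0$, where $P:=a(D)$ and $\Lambda:=P^{1/2}$. Since $C_c^\infty\subset\cH$, $\gamma$ metrizes weak convergence. To a probability measure $\rho$ we associate
\[
 \sigma:=\rho-\nu,\qquad u:=k*\sigma,\qquad v:=\nabla u .
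\]
We have $\|v\|_s^2\le C\int\jb\xi^{2-2s}|\hat\sigma|^2$, while $\gamma^2(\rho,\nu)$ is comparable to $\int\jb\xi^{-2s}|\hat\sigma|^2$. As $|\hat\sigma|\le2$ and $\jb\xi^{2-2s}$ is integrable, $v\in H^s$ and
\begin{equation}\label{eq:small}
 \|v\|_{L^\infty}+\|\nabla v\|_{L^\infty}\le C\|v\|_s\to0\qquad\text{as }\gamma(\rho,\nu)\to0 .
\end{equation}

\subsection{Proposed method}\label{sec:method}

In this subsection $K$ satisfies (A1) or is Gaussian. For a symmetric matrix $S$, let $[S]_-\ge0$ be the negative part of its least eigenvalue. For a probability measure $\pi$ on $\R^d\times\R^d$ with second marginal $\rho$, define
\begin{align*}
 D'_\lambda(\pi)&:=\int\big|\nabla_yc(x,y)+2\lambda\nabla u(y)\big|\,d\pi,\\
 D''_\lambda(\pi)&:=\int\big[\nabla^2_yc(x,y)+2\lambda\nabla^2u(y)\big]_-\,d\pi,
\end{align*}
and $D_\lambda:=D'_\lambda+D''_\lambda$. We write $D_\lambda(T)$ for $D_\lambda(\pi_T)$. These quantities measure the failure of the usual first and second order conditions.

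\begin{Lemma}\label{lem:var}
For a Borel vector field $W$ with $|W|\le1$, put $\phi_W(t)=M_\lambda(T+tW)$. Then
\[
 \inf_W\phi_W'(0)=-D'_\lambda(T),\qquad \inf_W\phi_W''(0)=-D''_\lambda(T).
\]
\end{Lemma}
\begin{proof}
Differentiation under the integral gives
\begin{align*}
 \phi_W'(0)&=\int(\nabla_yc+2\lambda\nabla u)\cdot W(x)\,d\pi_T,\\
 \phi_W''(0)&=\int W(x)^{\mathsf T}(\nabla_y^2c+2\lambda\nabla^2u)W(x)\,d\pi_T
 +\frac{2\lambda}{(2\pi)^d}\int\Big|\int\xi\cdot W\,e^{-i\xi\cdot T}d\mu\Big|^2\hat k(\xi)\,d\xi .
\end{align*}
The last term is nonnegative. Multiplying $W$ by $\operatorname{sign}\sin(jx_1)$ leaves the first term of $\phi_W''(0)$ unchanged. These signs tend weakly to zero in $L^2(\mu)$, so the last term tends to zero as $j\to\infty$, by dominated convergence. It remains to minimize the integrands pointwise.
\end{proof}

The following local search makes $D_\lambda$ small.

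\begin{algorithm}[h]
\caption{Second order local search}\label{alg}
\DontPrintSemicolon
\KwData{initial map $T^0$, weight $\lambda\ge1$, tolerance $\varepsilon\in(0,1]$, step $t$}
\KwResult{a map $T$ with $D_\lambda(T)\le2\varepsilon$}
$T\leftarrow T^0$\;
\While{some $W$ with $|W|\le1$ has $\phi_W'(0)<-\varepsilon$ or $\phi_W''(0)<-\varepsilon$}{
 choose the sign of $W$ so that $\phi_W'(0)\le0$, and set $T\leftarrow T+tW$\;}
\end{algorithm}

Indeed, $\nabla^2k$ is bounded and H\"older continuous with some exponent $\vartheta\in(0,1]$. So there is $C_*\ge1$, independent of $T$ and $W$, with $|\phi_W''|\le C_*\lambda$ and $|\phi_W''(t)-\phi_W''(0)|\le C_*\lambda t^\vartheta$ on $[0,1]$. Take $t=(\varepsilon/(2C_*\lambda))^{1/\vartheta}$. By Taylor's formula each step lowers $M_\lambda$ by at least $\varepsilon t^2/4$. Hence the search stops within $4M_\lambda(T^0)/(\varepsilon t^2)$ steps, and its output satisfies
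\begin{equation}\label{eq:descent}
 \gamma^2(\mu\circ T^{-1},\nu)\le\gamma^2(\mu\circ(T^0)^{-1},\nu)+M(T^0)/\lambda .
\end{equation}

\subsection{Theoretical results}

We use two classical facts. For the quadratic cost, a coupling of $\mu$ and $\nu$ concentrated on the subdifferential of a convex function is optimal, and the optimal coupling is unique and equal to $\pi_{T^*}$ \citep[Theorem 2.12]{V03}. The optimal coupling is also unique and induced by a map $T^*$ if both supports are compact and $\nabla_xc(x,\cdot)$ is injective on $\supp\nu$ for $x$ near $\supp\mu$ \citep[Theorem 10.28]{V09}.

Note also that weak convergence $\pi_{T_n}\to\pi_{T^*}$ implies $T_n\to T^*$ in $\mu$-measure. In fact, for every continuous map $S$,
\begin{equation}\label{eq:meas}
 \limsup_n\int|T_n-T^*|\wedge1\,d\mu\le2\int|S-T^*|\wedge1\,d\mu,
\end{equation}
and the right side can be made arbitrarily small.

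We begin with the result for general kernels. It applies to the sequences of \citet{SN} with $r_n=1$.

\begin{Theorem}\label{thm:soft}
Let $c(x,y)=|x-y|^2$ and let $\gamma$ be a metric. Let $\lambda_n\to\infty$, $0<r_n\le1$ and $\varepsilon_n/r_n^2\to0$. Suppose that $M_{\lambda_n}(T_n)\le M_{\lambda_n}(S)+\varepsilon_n$ whenever $\|S-T_n\|_{L^2(\mu)}\le r_n$. Then \eqref{eq:SN} holds and $T_n\to T^*$ in $L^2(\mu)$.
\end{Theorem}
\begin{proof}
Put $\gamma_n=\gamma(\mu\circ T_n^{-1},\nu)$, $\Delta=\|T_n-T^*\|^2_{L^2(\mu)}$ and $t=r_n^2/(1+\Delta)$. Let $E_j$ be the set where the fractional part of $jx_1$ is less than $t$. Then $\int_{E_j}F\,d\mu\to t\int F\,d\mu$ for every integrable $F$. By approximation with simple functions, this also holds in norm for $\cH$-valued $F$.

Let $S_j=T^*$ on $E_j$ and $S_j=T_n$ elsewhere. Then $\|S_j-T_n\|^2_{L^2(\mu)}\to t\Delta<r_n^2$ and
\[
 M_{\lambda_n}(S_j)\to(1-t)M(T_n)+tM(T^*)+(1-t)^2\lambda_n\gamma_n^2\le(1-t)M_{\lambda_n}(T_n)+tM(T^*).
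\]
Since $\Delta\le2M(T_n)+2M(T^*)$, we obtain
\[
 M_{\lambda_n}(T_n)\le M(T^*)+\varepsilon_nr_n^{-2}\big(1+2M(T_n)+2M(T^*)\big).
\]
Hence $\limsup M_{\lambda_n}(T_n)\le M(T^*)$. In particular $\gamma_n\to0$ and $\{\pi_{T_n}\}$ is tight. Each limit point is a coupling of $\mu$ and $\nu$ with cost at most $M(T^*)$, so it equals $\pi_{T^*}$. Lower semicontinuity now gives $M(T_n)\to M(T^*)$, and \eqref{eq:SN} follows. Finally, $T_n-\id\to T^*-\id$ in measure with convergence of the $L^2$ norms, hence in $L^2(\mu)$.
\end{proof}

This proof moves small amounts of mass over long distances, and derivatives do not detect such competitors. To work with derivatives alone we need the following conditions.
\begin{itemize}
\item[(A2)] $\nu$ is concentrated on an open set $\Omega$, on which it has a positive, locally Lipschitz density $p$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(a)] $c(x,y)=|x-y|^2$ and $\Omega$ is convex.
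\item[(b)] $\Omega$ and $\supp\mu$ are bounded, and there is an open set $U\supset\supp\mu$ with $\det\nabla_x\nabla_yc\ne0$ on $U\times\Omega$. For $x\in U$, the map $\nabla_xc(x,\cdot)$ is injective on $\overline\Omega$ and sends $\Omega$ onto a convex set. For $y\in\Omega$, the map $\nabla_yc(\cdot,y)$ is injective on $U$ with convex image. The matrix function $G(y,z)$ defined by $G(y,-\nabla_yc(x,y))=-\nabla_y^2c(x,y)$ satisfies
\begin{equation}\label{eq:MTW}
 \sum_{i,j,l,m}\partial_{z_l}\partial_{z_m}G_{ij}\,\xi_i\xi_j\eta_l\eta_m\ge0\qquad\text{whenever }\xi\cdot\eta=0 .
\end{equation}
\end{itemize}
\end{itemize}
For the quadratic cost, (A2) and (A3) hold for every log-concave density and every finite mixture of nondegenerate Gaussians. Inequality \eqref{eq:MTW} is the weak form of the condition of \citet{MTW}. An example of (b) is $c=\sqrt{1+|x-y|^2}$ with $U$ and $\Omega$ sufficiently small balls.

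\begin{Theorem}\label{thm:main}
Assume (A1)--(A3), and let $\lambda_n\to\infty$.
\begin{enumerate}
\item If $D_{\lambda_n}(T_n)\to0$, then
\[
 T_n\to T^*\text{ in $\mu$-measure}\quad\Longleftrightarrow\quad\gamma(\mu\circ T_n^{-1},\nu)\to0 .
\]
\item More generally, let $\pi_n$ be probability measures with marginals $\mu_n$ and $\rho_n$, where $\mu_n\to\mu$ weakly with bounded second moments. If $D_{\lambda_n}(\pi_n)\to0$ and $\gamma(\rho_n,\nu)\to0$, then $\pi_n\to\pi_{T^*}$ weakly.
\end{enumerate}
\end{Theorem}

By \eqref{eq:descent}, the outputs of Algorithm \ref{alg} started from \emph{any} map $T^0$ with law $\nu$ therefore converge to $T^*$ as $\lambda\to\infty$ and $\varepsilon\to0$. If $\{|T_n|^2\}$ is uniformly integrable, convergence in measure gives $T_n\to T^*$ in $L^2(\mu)$ and $M(T_n)\to M(T^*)$. For bounded $\Omega$ these two conclusions always hold after projecting $T_n$ onto a closed ball containing $\Omega$.

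The second assertion covers finite samples. Let $X_i\sim\mu$ and $Y_i\sim\nu$ be IID sequences, and consider
\[
 F_N(y_1,\dots,y_N):=\frac1N\sum_ic(X_i,y_i)+\frac{\lambda_N}{N(N-1)}\sum_{i\ne j}k(y_i-y_j)-\frac{2\lambda_N}{N^2}\sum_{i,j}k(y_i-Y_j).
\]
Up to the factor $\lambda_N$, this is the training loss of \citet{SN} as a function of the outputs $y_i=T(X_i)$.

\begin{Corollary}\label{cor:emp}
Assume (A1)--(A3), $\lambda_N\to\infty$ and $\lambda_N/\sqrt N\to0$. For each $N$ let $y=(y_1,\dots,y_N)$ be random points with $F_N(y)\le F_N(Y_1,\dots,Y_N)$. Suppose that
\[
 \sum_i\big(|\nabla_{y_i}F_N(y)|+[\nabla^2_{y_i}F_N(y)]_-\big)\to0\quad\text{in probability},
\]
as is the case for local minimizers. Then $\frac1N\sum_i|y_i-T^*(X_i)|\wedge1\to0$ in probability.
\end{Corollary}
\begin{proof}
Let $\pi_N,\rho_N,\nu_N$ be the empirical measures of the $(X_i,y_i)$, the $y_i$ and the $Y_i$. Since $\mathbb E|\hat\nu_N-\hat\nu|\le N^{-1/2}$ and $\jb\xi^2/a$ is integrable,
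\[
 \mathbb E\|\nabla^jk*(\nu_N-\nu)\|_{L^\infty}\le CN^{-1/2},\qquad j=1,2.
\]
Thus $N\nabla^j_{y_i}F_N$ differs from $\nabla_y^jc(X_i,y_i)+2\lambda_N\nabla^jk*(\rho_N-\nu)(y_i)$ by $O_{\mathbb P}(\lambda_N/\sqrt N)$, uniformly in $i$. So $D_{\lambda_N}(\pi_N)\to0$ in probability. The inequality for $F_N$ gives
\[
 \gamma^2(\rho_N,\nu_N)\le\frac1{\lambda_NN}\sum_ic(X_i,Y_i)+\frac CN,
\]
so $\gamma(\rho_N,\nu)\to0$ almost surely. Every subsequence therefore has a further subsequence along which Theorem \ref{thm:main} applies almost surely. We conclude as in \eqref{eq:meas}, using the law of large numbers for countably many $S$.
\end{proof}

\subsection{An interior estimate}

The function $2\lambda u$ plays the role of a Kantorovich potential. Stationarity gives information on it only where $\rho$ has mass, which may be a finite set. We shall turn this information into a bound for $\lambda\nabla u$ in $W^{1,1}_{\rm loc}(\Omega)$.

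Assume (A1) and (A2). Let $B_r$ denote open balls with a fixed center, and fix $r_0\le1/3$ with $\overline{B}_{3r_0}\subset\Omega$. Let $0<p_-\le p\le p_+$ on this ball.

\begin{Lemma}\label{lem:samp}
Let $0<r<R\le1$ and $\delta=R-r$. Let $\rho$ be a finite nonnegative measure with $\rho=q\,dy+\tau$ in $B_R$, where $\tau\in H^{1-s}$ and $p_-/2\le q\le2p_+$. For $t\in\{s-1,s\}$ and $w\in H^t$,
\begin{equation}\label{eq:lower}
 \int_{B_r}|w|\,dy\le C\int_{B_R}|w|\,d\rho+C\delta^{-t}\,\|\tau\|_{1-s}^{\frac{d+2t}{d+2s-2}}\,\|w\|_t .
\end{equation}
For $w\in H^s$ and $0<h\le\delta/(3\sqrt d)$,
\begin{equation}\label{eq:upper}
 \int_{B_r}|w|\wedge1\,d\rho\le C\int_{B_R}|w|\,dy+Ch^s\|w\|_s+Ch^{1-s}\|\tau\|_{1-s}.
\end{equation}
Here $C$ depends only on $d$, $s$ and $p_\pm$.
\end{Lemma}
\begin{proof}
Let $\Pi$ be the space of polynomials of degree at most $\lceil s\rceil$. For a cube $Q$ of side $\ell_Q$ put $e_Q(w)=\min_{g\in\Pi}\sup_Q|w-g|$. Since $t>d/2$, the Sobolev embedding and the Bramble--Hilbert lemma give $e_Q(w)\le C\ell_Q^{t-d/2}|w|_{H^t(Q)}$, with the Sobolev--Slobodeckij seminorm; see \citet{DS} for fractional $t$. For disjoint cubes, the Cauchy--Schwarz inequality then yields
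\begin{equation}\label{eq:BH}
 \sum_Q|Q|\,e_Q(w)\le C\Big(\sum_Q\ell_Q^{d+2t}\Big)^{1/2}\|w\|_t .
\end{equation}

Step (i). Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, and let $\varphi_Q$ be its copy rescaled to $Q$. Call $Q\subset B_R$ \emph{good} if
\[
 |\langle\tau,\varphi_Qg^2\rangle|\le\frac{p_-}4\int\varphi_Qg^2\,dy\qquad\text{for all }g\in\Pi,
\]
and \emph{bad} otherwise. On a good cube, equivalence of norms on $\Pi$ gives $|Q|\sup_Qg^2\le C\int\varphi_Qg^2d\rho$, hence $|Q|\sup_Q|g|\le C\int\varphi_Q|g|\,d\rho$. Also $\int\varphi_Q\,d\rho\le C|Q|$. Taking for $g$ the best approximation of $w$, we get
\begin{equation}\label{eq:good}
 \int_Q|w|\,dy\le C\int_Q|w|\,d\rho+C|Q|\,e_Q(w).
\end{equation}

Step (ii). Consider finitely many disjoint bad cubes. Each supports a multiple $\zeta_Q$ of some $\varphi_Qg^2$ with $\langle\tau,\zeta_Q\rangle\ge|Q|$ and $|\partial^\beta\zeta_Q|\le C_\beta\ell_Q^{-|\beta|}$. For real numbers $b_Q$ and $t'\ge0$,
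\[
 \Big\|\sum_Q b_Q\zeta_Q\Big\|_{t'}^2\le C\sum_Q b_Q^2\,\ell_Q^{d-2t'} .
\]
This holds for integer $t'$ because the supports are disjoint, and for other $t'$ by interpolation. Take $t'=s-1$ and $b_Q=\ell_Q^{2s-2}$, and pair with $\tau$. This gives $\sum\ell_Q^{d+2s-2}\le C\|\tau\|_{1-s}^2$. As $t\ge s-1$, it follows that
\begin{equation}\label{eq:bad}
 \Big(\sum_Q\ell_Q^{d+2t}\Big)^{1/2}\le C\|\tau\|_{1-s}^{\frac{d+2t}{d+2s-2}} .
\end{equation}

Step (iii). Start with the half-open grid cubes of side $\ell_0=\delta/(2\sqrt d)$ that meet $B_r$. Subdivide a good cube dyadically whenever all its children are good, and stop at depth $J$. The resulting partition consists of three types of cubes.

For the bad initial cubes, the integral of $|w|$ over their union is at most $\ell_0^{-t}(\sum\ell_0^{d+2t})^{1/2}\|w\|_0$, and \eqref{eq:bad} applies. For the good cubes with a bad child we use \eqref{eq:good} and \eqref{eq:BH}, and apply \eqref{eq:bad} to one bad child of each. The remaining cubes are good and of depth $J$. For them we use \eqref{eq:good}, and the right side of \eqref{eq:BH} is at most $C2^{-Jt}\|w\|_t$. Letting $J\to\infty$ proves \eqref{eq:lower}.

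Step (iv). Now take the grid cubes of side $h$ that meet $B_r$. Let $\psi_Q\ge1_Q$ be rescaled copies of a smooth bump, supported in the tripled cubes, and put $b=\sum_Q(1\wedge\sup_Q|w|)\psi_Q$. Then $b\in C_c^\infty(B_R)$, $b\ge|w|\wedge1$ on $B_r$, and $\|b\|_{s-1}\le Ch^{1-s}$. Therefore
\[
 \int b\,d\rho\le C\sum_Q|Q|\sup_Q|w|+Ch^{1-s}\|\tau\|_{1-s}.
\]
Since $|Q|\sup_Q|w|\le C\int_Q|w|\,dy+C|Q|e_Q(w)$, \eqref{eq:upper} follows from \eqref{eq:BH}.
\end{proof}

Next we localize the equation $Pu=\sigma$. Fix an even $\psi\in C_c^\infty$ equal to $1$ near the origin. Let $L$ act on vector fields with symbol $-i\,a(\xi)(1-\psi(\xi))\xi/|\xi|^2$. Then
\begin{equation}\label{eq:L}
 \sigma=\psi(D)\sigma+Lv,\qquad\|\psi(D)\sigma\|_{L^\infty}\le C\gamma(\rho,\nu),\qquad\|LV\|_{1-s}\le C\|V\|_s .
\end{equation}

For $0<\delta\le1$, we write $X\lesssim Y$ if $X\le C\delta^{-m}Y$ with $C$ and $m$ independent of $\delta$, $\rho$ and $\lambda$. A \emph{cutoff} is a function $\chi\in C_c^\infty(B_{3r_0})$ with $|\partial^\beta\chi|\le C_\beta\delta^{-|\beta|}$. We need three standard bounds:
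\begin{gather}
 \|\chi w\|_t\lesssim\|w\|_t\quad(0\le t\le s),\qquad\|[\Lambda,\chi]w\|_0\lesssim\|w\|_{s-1},\label{eq:comm}\\
 |Pw(y)|,\ |Lw(y)|\lesssim\|w\|_0\qquad\text{if }\operatorname{dist}(y,\supp w)\ge\delta/5 .\label{eq:tail}
\end{gather}
The first two follow from Young's inequality in Fourier variables, since $\int\jb\xi^s|\hat\chi|\lesssim1$, $\jb\xi^t\le C\jb{\xi-\xi'}^t\jb{\xi'}^t$ and
\[
 |a(\xi)^{1/2}-a(\xi')^{1/2}|\le C\jb{\xi-\xi'}^s\jb{\xi'}^{s-1}.
\]
For \eqref{eq:tail}, note that all sufficiently high derivatives of the two symbols are integrable. Hence, away from the origin, their convolution kernels are bounded by $C|z|^{-m}$ with $m$ large.

\begin{Lemma}\label{lem:energy}
Let $\chi,\zeta$ be cutoffs with $\zeta=1$ on the $\delta/5$-neighborhood of $\supp\chi$. Put $Z=\zeta v$ and $\theta=2/(d+2s)$. For each unit vector $e$, with $v_e=v\cdot e$,
\[
 \Big|\,\|\chi v_e\|_{\cH}^2+\int\partial_e(\chi^2v_e)\,d\rho+\int\chi^2v_e\,\partial_ep\,dy\,\Big|
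 \lesssim\|Z\|_{L^1}^\theta\|Z\|_s^{2-\theta}+\|v\|_0\|Z\|_{L^1}.
\]
\end{Lemma}
\begin{proof}
We have $Pv_e=\partial_e\sigma$, and $\partial_e(\chi^2v_e)\in H^{s-1}$ has an integrable Fourier transform. Hence
\[
 \langle\chi^2v_e,v_e\rangle_{\cH}=-\int\partial_e(\chi^2v_e)\,d\sigma=-\int\partial_e(\chi^2v_e)\,d\rho-\int\chi^2v_e\,\partial_ep\,dy .
\]
By \eqref{eq:tail}, $|\langle\chi^2v_e,(1-\zeta)v_e\rangle_{\cH}|\lesssim\|v\|_0\|Z\|_{L^1}$. Moreover $\chi v_e=\chi Z_e$ and
\[
 \langle\chi^2Z_e,Z_e\rangle_{\cH}-\|\chi Z_e\|_{\cH}^2=\int[\Lambda,\chi](\chi Z_e)\,\Lambda Z_e\,dy-\int\Lambda(\chi Z_e)\,[\Lambda,\chi]Z_e\,dy .
\]
By \eqref{eq:comm}, this is $\lesssim\|Z\|_{s-1}\|Z\|_s$ in absolute value. Splitting the Fourier integral at $\jb\xi=R$ gives $\|Z\|_{s-1}^2\le CR^{d+2s-2}\|Z\|_{L^1}^2+R^{-2}\|Z\|_s^2$ for all $R>0$. Optimizing in $R$ yields $\|Z\|_{s-1}\le C\|Z\|_{L^1}^\theta\|Z\|_s^{1-\theta}$.
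\end{proof}

Call $V\in H^s$ a \emph{localization on $B_R$} if $V=v$ in $B_R$ and $\rho=q\,dy+LV$ in $B_R$, with $p_-/2\le q\le2p_+$.

\begin{Proposition}\label{prop:int}
For each $C_0>0$ there are $\eta_0,C>0$ with the following property. Suppose that $\gamma(\rho,\nu)+\lambda^{-1}\le\eta_0$ and
\begin{equation}\label{eq:H}
 \int_{B_{3r_0}}\big(|v|+[\nabla v]_-\big)\,d\rho\le C_0/\lambda .
\end{equation}
Then there is a localization $V$ on $B_{r_0}$, and
\begin{equation}\label{eq:int}
 \|V\|_s^2+\int_{B_{r_0}}|v|\,dy+\int_{B_{r_0/2}}|\nabla v|\,dy\le C/\lambda .
\end{equation}
\end{Proposition}
\begin{proof}
By \eqref{eq:small}, we can make $\|v\|_s\le1/2$ as small as we wish by the choice of $\eta_0\le1/4$.

Step (i). We improve a localization by shrinking the ball. Let $r_0\le r<R\le3r_0$, $\delta=R-r$ and $R_i=R-i\delta/5$. Let $V$ be a localization on $B_R$ with $A:=\|V\|_s+\lambda^{-1/2}\le1$. Apply \eqref{eq:lower} with $t=s$, $w=V$ and $\tau=LV$. The exponent of $\|\tau\|_{1-s}$ is at least $1+\theta$, so
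\begin{equation}\label{eq:one}
 \int_{B_{R_1}}|v|\,dy\lesssim\lambda^{-1}+A^{2+\theta}\lesssim A^2 .
\end{equation}
Take a cutoff $\zeta\in C_c^\infty(B_{R_1})$ equal to $1$ on $B_{R_2}$, and a cutoff $\chi\in C_c^\infty(B_{R_3})$ equal to $1$ on $B_{R_4}$. Then $Z=\zeta V$ has $\|Z\|_s\lesssim A$. By \eqref{eq:one}, the right side in Lemma \ref{lem:energy} and the term containing $\partial_ep$ are $\lesssim\lambda^{-1}+A^{2+\theta}$.

Sum over the coordinate vectors $e$. The matrix $\nabla v$ is symmetric, so its operator norm satisfies $|\nabla v|\le\operatorname{div}v+(d+1)[\nabla v]_-$. Together with \eqref{eq:H}, this gives for $V':=\chi v$
\begin{equation}\label{eq:two}
 \|V'\|_s^2+\int_{B_r}|\nabla v|\,d\rho\lesssim\lambda^{-1}+\|V\|_s^{2+\theta}.
\end{equation}
In $B_r$ we have $\rho=q'dy+LV'$ with $q'=q+L((1-\chi)V)$. By \eqref{eq:tail},
\begin{equation}\label{eq:three}
 \sup_{B_r}|q'-q|\lesssim\|V\|_s .
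\end{equation}

Step (ii). We iterate on the balls of radii $(2+2^{-j})r_0$. By \eqref{eq:L} we may start from $V_0=v$ and $q_0=p+\psi(D)\sigma$. Put $E_j=\|V_j\|_s$. As long as $V_j$ is a localization with $E_j\le E_0$, step (i) gives
\[
 E_{j+1}^2\le C_1b^j(\lambda^{-1}+E_j^{2+\theta}),\qquad|q_{j+1}-q_j|\le C_1b^jE_j,
\]
with fixed constants $C_1,b\ge1$. Let $J\le\infty$ be the first index with $E_J^{2+\theta}\le\lambda^{-1}$. Put $\Gamma=\max(2b,b^{1/\theta})$, and choose $\eta_0$ so small that
\[
 2C_1E_0^\theta\le\Gamma^{-2},\qquad\|\psi(D)\sigma\|_{L^\infty}+2C_1E_0\le p_-/4 .
\]
We claim that $E_j\le\Gamma^{-j}E_0$ and $|q_j-p|\le p_-/4$ for all finite $j\le J$. Indeed, if this holds up to some $j<J$, then
\[
 E_{j+1}^2\le2C_1b^jE_j^\theta E_j^2\le\Gamma^{-2}E_j^2,\qquad\sum_{i\le j}|q_{i+1}-q_i|\le2C_1E_0 .
\]
The geometric decay forces $J<\infty$. Thus $V_J$ is a localization on $B_{2r_0}$ with $E_J^{2+\theta}\le\lambda^{-1}$.

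Step (iii). Apply step (i) to $V_J$ with the fixed radii $R=2r_0$ and $r=r_0$, and call the result $V$. By \eqref{eq:three} and $E_J\le E_0$, it is a localization on $B_{r_0}$ if $\eta_0$ is small. By \eqref{eq:one} and \eqref{eq:two},
\[
 \|V\|_s^2+\int_{B_{r_0}}|v|\,dy+\int_{B_{r_0}}|\nabla v|\,d\rho\le C/\lambda .
\]
Finally, \eqref{eq:lower} with $t=s-1$ and $w=\nabla V$ bounds $\int_{B_{r_0/2}}|\nabla v|\,dy$ by $C/\lambda+C\|V\|_s^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:meas} and the weak continuity of $\gamma$, it suffices to prove the second assertion. Both marginals converge, so we may assume that $\pi_n$ converges to a coupling $\pi$ of $\mu$ and $\nu$. We have to show that $\pi$ is optimal. Let $u_n,v_n$ be associated with $\rho_n$, and put $w_n=2\lambda_nv_n$.

Step (i). We construct a potential. The matrix $\nabla_y^2c$ is bounded and $|\nabla_yc|\le C(1+|x|+|y|)$. Hence $D_{\lambda_n}(\pi_n)\to0$ implies \eqref{eq:H} on every ball compactly contained in $\Omega$, with $C_0$ independent of large $n$. By Proposition \ref{prop:int}, $\{w_n\}$ is bounded in $W^{1,1}_{\rm loc}(\Omega)$. The $w_n$ are gradients and $\Omega$ is connected. By the Rellich theorem and the Poincar\'e inequality, along a subsequence,
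\[
 w_n\to\nabla f\quad\text{in }L^1_{\rm loc}(\Omega),\qquad\text{where }\nabla f\in BV_{\rm loc}(\Omega).
\]

Step (ii). We show that
\begin{equation}\label{eq:first}
 \nabla_yc(x,y)+\nabla f(y)=0\qquad\pi\text{-a.e.}
\end{equation}
Fix balls as in Proposition \ref{prop:int}, with localizations $V_n$. Let $\Psi$ be a smooth compactly supported vector field. Apply \eqref{eq:upper} to $2\lambda_nV_n-\Psi$ with $h=\lambda_n^{-1/(2s-1)}$. Since $h^s\lambda_n^{1/2}=h^{1-s}\lambda_n^{-1/2}=h^{1/2}\to0$, \eqref{eq:int} gives
\[
 \limsup_n\int_{B_{r_0/2}}|w_n-\Psi|\wedge1\,d\rho_n\le C\int_{B_{r_0}}|\nabla f-\Psi|\,dy .
\]
Using $D'_{\lambda_n}(\pi_n)\to0$ and lower semicontinuity, we deduce
\[
 \int_{\{y\in B_{r_0/2}\}}|\nabla_yc(x,y)+\Psi(y)|\wedge1\,d\pi\le C\int_{B_{r_0}}|\nabla f-\Psi|\,dy .
\]
Let $\Psi\to\nabla f$ in $L^1(B_{r_0})$. The second marginal of $\pi$ has a bounded density on this ball, so \eqref{eq:first} holds for $y\in B_{r_0/2}$. Countably many such balls cover $\Omega$.

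Step (iii). We show that, as matrix-valued measures on $\Omega$,
\begin{equation}\label{eq:second}
 \nabla^2f\ge G(y,\nabla f(y))\,dy,
\end{equation}
where $G=-2I$ in case (a). Fix $\chi\in C_c^\infty(B_{r_0/2})$ and apply Lemma \ref{lem:energy} with a fixed $\zeta\in C_c^\infty(B_{r_0})$. By \eqref{eq:int} and \eqref{eq:small}, its right side is $o(1/\lambda_n)$. Multiply by $2\lambda_n$ and drop the nonnegative first term. This gives
\[
 \int\chi^2\partial_e(w_n\cdot e)\,d\rho_n+\int(w_n\cdot e)\,\partial_e(\chi^2)\,d\rho_n+\int\chi^2(w_n\cdot e)\,\partial_ep\,dy\le o(1).
\]
Let $\partial_e$ act on the variable $y$ of $c$. As $D''_{\lambda_n}(\pi_n)\to0$, the first integral has lower limit at least $-\int\chi^2\partial_e^2c\,d\pi$. As $D'_{\lambda_n}(\pi_n)\to0$ and the $\mu_n$ have bounded second moments, the second integral tends to $-\int\partial_ec\,\partial_e(\chi^2)\,d\pi$. By \eqref{eq:first}, this equals $\int\partial_ef\,\partial_e(\chi^2)p\,dy$. The third integral converges by step (i). Using \eqref{eq:first} once more, we arrive at
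\[
 \int\chi^2p\;e^{\mathsf T}G(y,\nabla f)e\,dy\le-\int\partial_ef\,\partial_e(\chi^2p)\,dy=\int\chi^2p\;d(\partial_e^2f).
\]
The functions $\chi^2p$ approximate uniformly every nonnegative function in $C_c(B_{r_0/2})$, so \eqref{eq:second} follows. Since $G$ is bounded, $f$ is locally semiconvex.

In case (a), $g=(f+|y|^2)/2$ is convex on $\Omega$, and \eqref{eq:first} reads $x=\nabla g(y)$. Hence $\pi$ is optimal.

Step (iv). It remains to treat case (b). For $\pi$-a.e.\ $(x_0,y_0)$, the function $\phi=f+c(x_0,\cdot)$ is differentiable at $y_0$ with zero gradient. We claim that $y_0$ then minimizes $\phi$ on $\Omega$.

Use $\nabla_xc(x_0,y)$ as a coordinate on $\Omega$. In this coordinate $\Omega$ is convex, and $\phi$ is still locally semiconvex. Let $y(t)$ be a straight segment in this coordinate. Put $z_0=-\nabla_yc(x_0,y)$ and $\eta=\nabla\phi(y)=\nabla f(y)-z_0$. Differentiating $\nabla_xc(x_0,y(t))$ twice gives
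\[
 \sum_ic_{x_ly_i}\ddot y_i+\sum_{i,j}c_{x_ly_iy_j}\dot y_i\dot y_j=0,
\]
which implies $\eta\cdot\ddot y=-\dot y^{\mathsf T}(\eta\cdot\nabla_zG)(y,z_0)\dot y$. At almost every point of $\Omega$, $f$ has a second order expansion whose Hessian satisfies \eqref{eq:second}, and $\nabla f(y)\in-\nabla_yc(\supp\mu,y)$. At such a point,
\begin{align*}
 (\phi\circ y)''&\ge\dot y^{\mathsf T}\big(G(y,z_0+\eta)-G(y,z_0)-\eta\cdot\nabla_zG(y,z_0)\big)\dot y\\
 &\ge-C|\eta\cdot\dot y|=-C|(\phi\circ y)'| .
\end{align*}
For the second inequality, use Taylor's formula on $[z_0,z_0+\eta]$, which lies in the domain of $G(y,\cdot)$ by convexity. Then apply \eqref{eq:MTW} to the component of $\eta$ orthogonal to $\dot y$. The constant is uniform for $y$ in a compact subset of $\Omega$ and bounded $\dot y$, because $\supp\mu$ is compact.

Now fix $y_1\in\Omega$ and consider the segment from $y_0$ to $y_1$, with $t\in[0,1]$. By Fubini's theorem, on almost every small translate of this segment the inequality holds for a.e.\ $t$. The singular part of $(\phi\circ y)''$ is nonnegative by semiconvexity. Hence, with $\omega=(\phi\circ y)'$, the function $\omega(t)\exp(C\int_0^t\operatorname{sign}\omega)$ is nondecreasing. It follows that $\omega\ge-e^C|\omega(0+)|$. As the translation tends to zero, $\omega(0+)\to0$, because the subdifferential of a semiconvex function is continuous at a point of differentiability. Thus $\phi(y_1)\ge\phi(y_0)$, as claimed.

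We have shown that $c(x,y)+f(y)=\inf_\Omega(c(x,\cdot)+f)$ holds $\pi$-a.e. Since $c$ is bounded on $\supp\mu\times\Omega$, this implies that $f$ is bounded. For every coupling $\pi'$ of $\mu$ and $\nu$ we obtain $\int(c+f)\,d\pi'\ge\int(c+f)\,d\pi$. So $\pi$ is optimal. \qed

\section{EXAMPLES}\label{sec:3}

In this section $c(x,y)=|x-y|^2$ and $\mu=\nu$, so that $T^*=\id$.

\subsection{From normal distribution to normal distribution}

We show that $D'_{\lambda_n}(T_n)\to0$ is not enough in Theorem \ref{thm:main}. Let $\mu=\nu=N(0,I)$ and $P=(1-\Delta)^s$, with $s>1+d/2$ an integer. Take $f\in C_c^\infty$ with $\int f=0$ and $f(y)=-|y|^2$ for $|y|\le1$. Put $f_R=R^2f(\cdot/R)$.

For large $\lambda$, $\rho=\nu+\lambda^{-1}Pf_R\,dy$ is a probability measure, and $\lambda u=f_R$. Let $-T$ be the optimal map from $\mu$ to the reflection of $\rho$ through the origin. As $\lambda\to\infty$, we have $T\to-\id$ in $L^2(\mu)$, $\lambda\gamma^2(\rho,\nu)\to0$ and
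\[
 D'_\lambda(T)\to2\int|\nabla f_R(-x)-2x|\,d\mu\le C\int_{|x|>R}|x|\,d\mu .
\]
A diagonal sequence therefore fits the target and has $D'_{\lambda_n}(T_n)\to0$, but converges to $-\id$.

\subsection{From two balls to two balls}

The remaining examples use the following construction, for a kernel that satisfies (A1) or is Gaussian.

\begin{Lemma}\label{lem:con}
Let $A_1,A_2$ be disjoint bounded Borel sets, and let $C_1,C_2$ be nonempty compact sets. Consider the nonnegative measures $\pi$ with first marginal $\mu|_{A_1\cup A_2}$ that are concentrated on $\bigcup_iA_i\times C_i$, and let $\rho$ denote the second marginal. Then $\int c\,d\pi+\lambda\|\rho-\nu\|_K^2$ has a minimizer, and it is induced by a map $T$. For a.e.\ $x\in A_i$, the point $T(x)$ minimizes $|x-y|^2+2\lambda u(y)$ over $y\in C_i$, where $u=k*(\rho-\nu)$.
\end{Lemma}
\begin{proof}
A minimizer exists by weak compactness, applied to the two parts of $\pi$ separately. Its first variation shows that it also minimizes $\int(c+2\lambda u)\,d\pi$ with $u$ held fixed. The function $x\mapsto\min_{y\in C_i}(|x-y|^2+2\lambda u(y))-|x|^2$ is concave. Wherever it is differentiable, the minimizing $y$ is unique and equals $-1/2$ times its gradient. This defines $T$, and $\pi$ must be concentrated on its graph.
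\end{proof}

We show that convexity cannot be omitted from (A3)(a). Assume (A1), and let $\mu=\nu$ be uniform on the union of the unit balls $A_\pm$ centered at $\pm2e_1$. Let $S(x)=x\mp4e_1$ on $A_\pm$, so that $S$ exchanges the balls. Let $C_\pm$ be the closed ball of radius $3/2$ centered at $\mp2e_1$, and let $T$ be given by Lemma \ref{lem:con}.

Choose $f\in C_c^\infty$ with $f(y)=\pm4y_1$ on $C_\pm$. Expanding the square gives
\[
 M(T)=M(S)+\|T-S\|_{L^2(\mu)}^2-2\int f\,d(\rho-\nu).
\]
Since $M_\lambda(T)\le M(S)$, we obtain
\[
 \lambda\gamma^2(\rho,\nu)+\|T-S\|_{L^2(\mu)}^2\le2\|f\|_{\cH}\,\gamma(\rho,\nu).
\]
So $\gamma(\rho,\nu)$ and $\|T-S\|^2_{L^2(\mu)}$ are $O(1/\lambda)$. The integrands of $D_\lambda(T)$ vanish unless $T(x)\in\partial C_\pm$. In that case $|T-S|\ge1/2$, which happens on a set of measure $O(1/\lambda)$. On this set the integrands are $o(\lambda)$ by \eqref{eq:small}. Thus $D_\lambda(T)\to0$, while $T\to S\ne T^*$.

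\subsection{From ball to ball with the Gaussian kernel}

Here (A2) and (A3) hold and only the kernel changes. It is the kernel used in the experiments of \citet{SN}.

\begin{Theorem}\label{thm:gauss}
Let $d\ge2$, $K(x,y)=e^{-|x-y|^2}$, and let $\mu=\nu$ be uniform on the unit ball. There are $\lambda_n\to\infty$ and maps $T_n$ such that $D_{\lambda_n}(T_n)\to0$ and $\gamma(\mu\circ T_n^{-1},\nu)\to0$, but $T_n$ does not converge to $T^*$ in measure.
\end{Theorem}
\begin{proof}
We remove a little mass from the target, and show that the resulting potential has a barrier on a sphere inside the ball. Fix $\kappa=1/20$. For small $\beta>0$, minimize
\[
 J_\beta(\rho)=\|\rho-\nu\|_K^2+2\beta(\rho(\R^d)-1)
\]
over finite nonnegative measures. A minimizer $\rho_\beta$ exists by vague compactness and lower semicontinuity. It is unique by strict convexity, hence radial.

Put $m=1-\rho_\beta(\R^d)$ and $h=\beta+k*(\rho_\beta-\nu)$. The first variation gives $h\ge0$ everywhere and $h=0$ on $\supp\rho_\beta$. Comparison with $\nu$ gives $\|\rho_\beta-\nu\|_K^2\le2\beta m$.

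Step (i). We show that $m\le\beta^{1-\kappa}$ for small $\beta$. For $j\in\mathbb N$ and $l^2\ge j$, let $\varphi=1-(1-e^{-|y|^2/l^2})^j$. Then $\varphi\le1$ everywhere and $\varphi\ge1-l^{-2j}$ on the unit ball. The Fourier transform gives $\|\varphi\|_{\cH}\le C_jl^{d/2}$. Hence
\[
 m\le l^{-2j}+C_jl^{d/2}\sqrt{2\beta m}.
\]
With $l=\beta^{-1/(2j+d)}$ we get $m\le C_j\beta^{2j/(2j+d)}$, and it suffices to take $j$ large. In particular $\rho_\beta\to\nu$ weakly.

Step (ii). We show that $\int h\,d\nu>\beta^{2+\kappa}$ along a sequence $\beta\to0$. The function $\Phi(\beta)=-\min J_\beta$ is convex, with $\Phi'=2m$ a.e. Since $\int h\,d\rho_\beta=0$, for a.e.\ $\beta$ we have
\[
 \int h\,d\nu=\beta m-\|\rho_\beta-\nu\|_K^2=-\tfrac12\beta^3(\Phi/\beta^2)' .
\]
If the claim were false, integration would give $\Phi\le C\beta^2$ for small $\beta$. Testing with $\rho=(1-\beta\varphi)\nu$ would then give $2\int\varphi\,d\nu-\|\varphi\nu\|_K^2\le C$ for every bounded $\varphi$. By scaling, $|\int\varphi\,d\nu|\le\sqrt C\|\varphi\nu\|_K$. By the Riesz theorem, some element of $\cH$ would equal $1$ on the unit ball. This is impossible, since elements of $\cH$ are real analytic and vanish at infinity. From now on $\beta$ belongs to this sequence and is small.

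Step (iii). We locate the barrier. The function $t\mapsto h(te_1)$ is entire and bounded by $3e^{|t|^2}$. By Cauchy's estimates, its Taylor polynomial of large degree $N$ approximates it on $[0,1]$ within $N^{-N/3}$. By Chebyshev's inequality for polynomials, $\sup_{[0,1]}|g|\le6^N\sup_{[1/3,2/3]}|g|$ when $\deg g\le N$. Since $h$ is radial,
\[
 \beta^{2+\kappa}\le6^N\Big(\max_{1/3\le t\le2/3}h(te_1)+2N^{-N/3}\Big).
\]
Take $N=\lfloor\kappa\log_6(1/\beta)\rfloor$, so that $N^{-N/3}$ decays faster than any power of $\beta$. We find $r\in[1/3,2/3]$ with $h\ge\beta^{2+2\kappa}/2$ on $\{|y|=r\}$. The same bound holds for $|y|\ge R_0:=2+\sqrt{\log(1/\beta)}$, since $k*\nu\le\beta/2$ there.

Step (iv). Put $C_1=\{|y|\le r\}$ and $C_2=\{r\le|y|\le R_0\}$. Their masses under $\rho_\beta$ sum to $1-m$, and both are bounded away from zero. Partition the unit ball into an \emph{outer} shell $A_1$ of mass $\rho_\beta(C_1)$, an \emph{inner} ball $A_2$ of mass $\rho_\beta(C_2)$, and a shell $A_0$ of mass $m$.

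Apply Lemma \ref{lem:con} with $\lambda=\beta^{-4-5\kappa}$, and call the resulting map, measure and potential $T$, $\rho'$ and $u'$. The measures $\rho'$ and $\rho_\beta$ have equal mass, so
\[
 \|\rho'-\nu\|_K^2=\|\rho_\beta-\nu\|_K^2+2\int h\,d\rho'+\|\rho'-\rho_\beta\|_K^2 .
\]
There is an admissible $\pi$ with second marginal $\rho_\beta$, and its cost is at most $(1+R_0)^2$. Comparison with it gives
\[
 \|u'-(h-\beta)\|_{L^\infty}\le\|\rho'-\rho_\beta\|_K\le(1+R_0)\lambda^{-1/2}.
\]
For $x\in A_i$, the value of $|x-y|^2+2\lambda u'(y)$ on $\partial C_i$ therefore exceeds its value at a point of $C_i\cap\supp\rho_\beta$ by at least
\[
 \lambda\beta^{2+2\kappa}-4(1+R_0)\sqrt\lambda-(1+R_0)^2>0 .
\]
So $T(x)$ is interior to $C_i$. At $y=T(x)$ this function has zero gradient and nonnegative Hessian.

Step (v). We spread the remaining mass far away. Let $R=\beta^{-1+2\kappa}$, and let $\omega$ be a smooth probability density supported in $\{1\le|y|\le2\}$. Define $T$ on $A_0$ so that it sends $\mu|_{A_0}$ to $mR^{-d}\omega(y/R)\,dy$. The first and second derivatives of the potential of this measure are $O(mR^{-d-1})$. Its support is at distance at least $R/2$ from those of $\rho'$ and $\nu$. By steps (i) and (iv), and since $d\ge2$,
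\[
 D_\lambda(T)\le C\big(mR+\lambda m^2R^{-d-1}+\lambda e^{-R^2/8}\big)\le C\big(\beta^\kappa+\beta^{1-13\kappa}\big)\to0 .
\]
Also $\gamma(\mu\circ T^{-1},\nu)\le\|\rho'-\nu\|_K+m\to0$. On the other hand, $|T(x)-x|\ge1/6$ on $A_1\cap\{|x|>5/6\}$, and the mass of this set is bounded away from zero.
\end{proof}

\section{CONCLUSION}

With a Mat\'ern penalty, approximate second order stationarity and a good fit to the target together identify the Monge map. Local search from any admissible map therefore suffices. The implication fails for the Gaussian kernel, and adding any positive multiple of a $C^2$ Mat\'ern kernel restores it.

Theorem \ref{thm:main} gives no rate, and it does not assert \eqref{eq:SN} for stationary points. Stationarity is taken with respect to the map or its sampled outputs, and the corresponding statement for the weights of a neural network remains open. We also do not know whether the maps in Theorem \ref{thm:gauss} can be chosen exactly stationary.

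\begin{thebibliography}{99}
\bibitem[Boufad\`ene and Vialard(2025)]{BV} Boufad\`ene, S. and Vialard, F.-X. (2025). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. \emph{SIAM J. Math. Anal.}, 57.
\bibitem[Brenier(1991)]{Bre} Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417.
\bibitem[Chizat et~al.(2026)]{CCCF} Chizat, L., Colombo, M., Colombo, R., and Fern\'andez-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem[Dumont et~al.(2026)]{DLV} Dumont, T., Lacombe, T., and Vialard, F.-X. (2026). Learning Monge maps with constrained drifting models. arXiv:2603.25182.
\bibitem[Dupont and Scott(1980)]{DS} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34:441--463.
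\bibitem[Kim and McCann(2010)]{KM} Kim, Y.-H. and McCann, R.~J. (2010). Continuity, curvature, and the general covariance of optimal transportation. \emph{J. Eur. Math. Soc.}, 12:1009--1040.
\bibitem[Krieg and Sonnleitner(2024)]{KS} Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44:1346--1371.
\bibitem[Loeper(2009)]{Loe} Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 202:241--283.
\bibitem[Ma et~al.(2005)]{MTW} Ma, X.-N., Trudinger, N.~S., and Wang, X.-J. (2005). Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.}, 177:151--183.
\bibitem[Manupriya et~al.(2020)]{MNJ} Manupriya, P., Nath, J.~S., and Jawanpuria, P. (2020). MMD-regularized unbalanced optimal transport. arXiv:2011.05001.
\bibitem[Nakano(2024)]{Nak} Nakano, Y. (2024). A kernel-based method for Schr\"odinger bridges. arXiv:2310.14522.
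\bibitem[Nakano and Saito(2025)]{NS} Nakano, Y. and Saito, T. (2025). A deep learning approach to multi-marginal optimal transport via Hilbert space embeddings of probability measures. arXiv:2507.09206.
\bibitem[Narcowich et~al.(2005)]{NWW} Narcowich, F.~J., Ward, J.~D., and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74:743--763.
\bibitem[Rosenzweig et~al.(2026)]{RSW} Rosenzweig, M., Slep\v{c}ev, D., and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
\bibitem[Saito and Nakano(2024)]{SN} Saito, T. and Nakano, Y. (2024). Solving Monge problem by Hilbert space embeddings of probability measures. arXiv:2412.03478.
\bibitem[Sriperumbudur et~al.(2010)]{Sri} Sriperumbudur, B.~K., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and Lanckriet, G.~R.~G. (2010). Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561.
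\bibitem[Villani(2003)]{V03} Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\bibitem[Villani(2009)]{V09} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\bibitem[Xiong et~al.(2023)]{XDZ} Xiong, Z., Ding, Q., and Zhang, X. (2023). Arbitrary distributions mapping via SyMOT-Flow: a flow-based approach integrating maximum mean discrepancy and optimal transport. arXiv:2308.13815.
\end{thebibliography}
\end{document}
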